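# Temporal Description Logics without Negation: A Complete Decidability Classification of the Allen Fragments over the Rationals

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsumption is studied for interval-based temporal Description Logics having existential and universal temporal quantification but no negation. The decidability of such logics is listed as an open problem by Artale and Franconi. The languages considered here have only atomic concepts, conjunction, and the two variable-free quantifiers for each relation in a chosen set of Allen's relations. There are no roles, disjunctions or terminological axioms. It is proven that, over the rationals and for each of the 4096 sets of relations, subsumption is decidable if and only if it is decidable in the corresponding propositionally complete language. Exactly 196 sets are decidable, and all the others give an r.e.-complete problem. In particular, the relation *overlaps* alone is undecidable, and with *met-by* and *during* one occurrence of a universal quantifier is enough. The language with all the relations is also shown to be undecidable over the natural numbers, the integers and the reals. Over the integers, however, there are sets of relations for which removing negation does restore decidability.

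## 1. Introduction

Interval-based temporal Description Logics describe an action or a plan by relating the intervals at which its components hold. When they have negation and both temporal quantifiers, they contain the modal logic $\mathcal{HS}$ of Halpern and Shoham (1991), which is undecidable. Artale and Franconi (1998) therefore built their languages on the existential quantifier alone. This has a cost, since statements about all subintervals or all later intervals are universal.

There is a second possible remedy, familiar from non-temporal Description Logics: keep both quantifiers and give up negation. Artale and Franconi (1998, Sections 8.1 and 10), referring to Bettini (1993), ask whether this gives a decidable logic. The undecidability proofs for $\mathcal{HS}$ do not answer the question. They describe a grid by a long list of implications, while a subsumption test between negation-free concepts contains just one implication.

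This paper answers the question in the variable-free setting of Bettini (1997), and does so separately for every choice of basic temporal relations. Time is first taken to be the rationals or, equivalently, the class of all dense unbounded linear orders. Count each Allen relation together with its inverse as one *kind*. We prove that negation-free subsumption is undecidable exactly when the language has

- a relation of the kind *overlaps*, or
- relations of both kinds *meets* and *during*, or
- relations of both kinds *starts* and *finishes*.

This is the border already known for the propositionally complete languages. Removing negation, and disjunction with it, thus makes no fragment decidable that was not decidable before. The decidable half of the classification follows from theorems of Montanari, Puppis and Sala (2014, 2015). The contribution of this paper is the undecidable half.

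Section 2 defines the languages. Section 3 develops two tools: one merges many prohibitions into a single subsumer, and the other recovers a tiling from an approximate grid. Section 4 treats the relations that can nest one interval inside another, and Section 5 treats overlap. The classification is assembled in Section 6. Section 7 considers the natural numbers, the integers and the reals. Section 8 discusses earlier work, and Section 9 lists what remains open.

## 2. The Negation-Free Temporal Languages

### 2.1 Syntax

Let $S$ be a subset of the twelve Allen relations other than equality. The concepts of the language $\mathcal L(S)$ are given by

$$C,D\;\to\;A\;\mid\;\top\;\mid\;C\sqcap D\;\mid\;\langle R\rangle C\;\mid\;[R]C\qquad(R\in S),$$

where $A$ is an atomic concept, or *atom*. The language $\mathcal L^{\neg}(S)$ adds negation and disjunction. In the notation of Artale and Franconi, the *diamond* $\langle R\rangle C$ is $\Diamond x\,(x\,R\,\sharp).\,C@x$, and the *box* $[R]C$ is $\Box x\,(x\,R\,\sharp).\,C@x$.

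#### 2.1.1 An Example of Hidden Disjunction

The concept $\langle\mathsf{mi}\rangle\mathtt{Boil}\sqcap\langle\mathsf{mi}\rangle\mathtt{Stir}$ says that two actions begin when the current interval ends. Since time is linear, at least one of the following concepts then holds:

$$\langle\mathsf{mi}\rangle(\mathtt{Boil}\sqcap\mathtt{Stir}),\qquad\langle\mathsf{mi}\rangle(\mathtt{Boil}\sqcap\langle\mathsf s\rangle\mathtt{Stir}),\qquad\langle\mathsf{mi}\rangle(\mathtt{Stir}\sqcap\langle\mathsf s\rangle\mathtt{Boil}).$$

None of them follows individually. Under a box, such a choice has to be made infinitely often. In our reductions the subsumee forces choices of this sort, and the subsumer says that one of them is wrong.

### 2.2 Semantics

An *interval* of a linear order is a pair $[x,y]$ with $x<y$. A point $z$ is *inside* it if $x<z<y$. Figure 1 defines the $R$-successors of an interval.

| $R$ | $[x',y']$ is an $R$-successor of $[x,y]$ | Inverse | Name in $\mathcal{HS}$ |
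|---|---|---|---|
| $\mathsf{mi}$ (met-by) | $x'=y$ | $\mathsf m$ | $A$ |
| $\mathsf a$ (after) | $y<x'$ | $\mathsf b$ | $L$ |
| $\mathsf s$ (starts) | $x'=x,\ y'<y$ | $\mathsf{si}$ | $B$ |
| $\mathsf f$ (finishes) | $x<x',\ y'=y$ | $\mathsf{fi}$ | $E$ |
| $\mathsf d$ (during) | $x<x',\ y'<y$ | $\mathsf{di}$ | $D$ |
| $\mathsf{oi}$ (overlapped-by) | $x<x'<y<y'$ | $\mathsf o$ | $O$ |

Figure 1: The temporal relations.

As there are no roles or features, a concept speaks about one individual, which we leave implicit. An *interpretation* says at which intervals each atom holds. The concept $\langle R\rangle C$ holds at an interval if $C$ holds at some $R$-successor, and $[R]C$ holds if $C$ holds at all of them. The other constructors have their usual meaning. We write $C\sqsubseteq D$ if, in every interpretation, $D$ holds wherever $C$ holds.

Until Section 7 the order is $\mathbb Q$. Concepts translate into first-order formulæ, with atoms as binary predicates. By the Löwenheim–Skolem theorem and Cantor's characterization of $\mathbb Q$, subsumption over $\mathbb Q$ coincides with subsumption over the class of all dense unbounded linear orders. It is therefore recursively enumerable (r.e.).

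## 3. Towards Undecidability

### 3.1 Forbidden Patterns

The classification will rest on the five *base sets* of Figure 2. Each comes with a pair of relations $(R_1,R_2)$ whose composition is transitive. The *area* is the set of intervals reached from $[0,1]$ by $R_1$ followed by $R_2$.

| Base set | $(R_1,R_2)$ | Area: the intervals $[x,y]$ with |
|---|---|---|
| $\{\mathsf{mi},\mathsf d\}$ and $\{\mathsf{mi},\mathsf{di}\}$ | $(\mathsf{mi},\mathsf{mi})$ | $1<x$ |
| $\{\mathsf s,\mathsf f\}$ | $(\mathsf f,\mathsf s)$ | $0<x,\ y<1$ |
| $\{\mathsf{si},\mathsf{fi}\}$ | $(\mathsf{si},\mathsf{fi})$ | $x<0,\ 1<y$ |
| $\{\mathsf{oi}\}$ | $(\mathsf{oi},\mathsf{oi})$ | $0<x,\ 1<y$ |

Figure 2: The base sets.

**Definition 3.1 (Pattern problem)** *A pattern problem for a base set $S$ consists of a concept $G$ of $\mathcal L(S)$ and a finite nonempty set of concepts of $\mathcal L(S)$, called patterns. Patterns contain no boxes, except that for $S=\{\mathsf{oi}\}$ a box may be applied to an atom. A pattern occurs if it holds at some interval of the area. A solution is an interpretation in which $G$ holds at $[0,1]$ and no pattern occurs.*

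The absence of a solution means that $G$ is subsumed by a disjunction. The next lemma removes that disjunction. It adapts to intervals a padding idea used by Miklau and Suciu (2004) for tree patterns.

**Lemma 3.2 (Merging the patterns)** *From a pattern problem for $S$ one can compute concepts $C,D$ of $\mathcal L(S)$ such that $C\sqsubseteq D$ iff the problem has no solution. If the patterns have no boxes, then $D$ has none, and $C$ has only the box occurrences of $G$.*

*Proof.* Let $F_1,\dots,F_k$ be the patterns, and put $O_j=\langle R_1\rangle\langle R_2\rangle F_j$. Take new atoms $B_1,B_2,Y,Z$, and write $\sigma E$ for $\langle R_1\rangle(B_1\sqcap\langle R_2\rangle(B_2\sqcap E))$. For $1\le i,j\le k$ define

$$D_j=\sigma^j(Z\sqcap O_j),\qquad C_0=Z\sqcap G,\qquad C_i=Y\sqcap\sigma C_{i-1}\sqcap\mathop{\sqcap}_{j\ne i}D_j,$$

$$C=\sigma C_k,\qquad D=\langle R_1\rangle\langle R_2\rangle(Y\sqcap D_1\sqcap\dots\sqcap D_k).$$

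Suppose that there is no solution and that $C$ holds at $I$. Choose successive witnesses $I_k,\dots,I_0$ for $C_k,\dots,C_0$. Some automorphism of $\mathbb Q$ takes $I_0$ to $[0,1]$, so some $O_i$ holds at $I_0$. Then $I_i$ satisfies $D_i$, in addition to $Y$ and the other $D_j$. By transitivity, $D$ holds at $I$.

Conversely, suppose that there is a solution. We build a finite tree out of *steps*. A step consists of an edge to a node labelled $B_1$, followed by an edge to a node labelled $B_2$. The main branch leads from the root to nodes $n_k,\dots,n_0$, one step at a time. For $1\le i,j\le k$ with $j\ne i$, a side branch of $j$ steps is attached to $n_i$. The nodes $n_1,\dots,n_k$ are labelled $Y$, and the leaves are labelled $Z$.

Number the nodes $1,\dots,n$ in preorder, always visiting the main branch last. Thus $n_0$ has number $n$ and its parent has number $n-1$. Let $\pi(\nu)$ be the parent of $\nu$, with $\pi(1)=0$. Place the nodes at intervals as follows.

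- If $R_1=\mathsf{mi}$, place $\nu$ at $[\pi(\nu),\nu]$.
- If $R_1=\mathsf{oi}$, place $\nu$ at $[\pi(\nu)-\frac12,\nu]$.
- For $\{\mathsf s,\mathsf f\}$, place the root at $[-1,1]$. A $B_1$-node $\nu$ replaces the left end of its parent by $-1/\nu$. A $B_2$-node $\nu$ replaces the right end by $1/\nu$.
- For $\{\mathsf{si},\mathsf{fi}\}$, place the root at $[-1,1]$. A $B_1$-node $\nu$ replaces the right end of its parent by $\nu$. A $B_2$-node $\nu$ replaces the left end by $-\nu$.

Among the nodes, the $R_1$-successors of the root or of a $B_2$-node are exactly its children, and so are the $R_2$-successors of a $B_1$-node. Except for $\mathsf{oi}$, this follows by checking which nodes share an endpoint. For $\mathsf{oi}$, the node $\mu$ is a successor of $\nu$ iff $\pi(\nu)<\pi(\mu)\le\nu<\mu$. By preorder, $\nu$ then lies in the subtree of $\pi(\mu)$, and $\pi(\nu)<\pi(\mu)$ forces $\pi(\mu)=\nu$.

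Move the tree by an automorphism so that $n_0$ is at $[0,1]$, and add its labels to the solution. Next make all the old atoms true at every interval that cannot be reached from $[0,1]$ by zero or more moves along relations of $S$. This does not affect $G$ or the $O_j$ at $[0,1]$.

Call $[x,y]$ *spare* if $x<0$ in the case $\{\mathsf s,\mathsf f\}$, if $x>0$ in the case $\{\mathsf{si},\mathsf{fi}\}$, and if $y<0$ in the other cases. Spare intervals are unreachable, and each has a spare $R$-successor for every $R\in S$. For $\{\mathsf{oi}\}$, all successors of a spare interval are unreachable. By induction on subconcepts, every $O_j$ holds at every spare interval. All leaves other than $n_0$ are spare, so $C$ holds at the root.

It remains to refute $D$. A side branch of $j$ steps at $n_{i'}$, with $i'\le i$, ends $i-i'+j$ steps below $n_i$. This number differs from $i$, because $j\ne i'$. So $n_0$ is the only leaf exactly $i$ steps below $n_i$, and it does not satisfy $O_i$. Hence $D_i$ fails at $n_i$ for every $i$, and $D$ fails at the root. □

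### 3.2 Approximate Grids

A *domino system* is a finite set of dominoes with horizontal and vertical matching relations. The set of domino systems that do not tile $\mathbb Z\times\mathbb Z$ is r.e.-complete (Berger, 1966). By compactness, a system that tiles arbitrarily large squares tiles the plane.

Fix a domino system and a *sign* $\varepsilon\in\{1,-1\}$. The sign $-1$ means that successive rows are written in opposite directions. A *tile* $t$ consists of a domino, a *counter* $c(t)\in\mathbb Z_9$ and a *parity* $\rho(t)\in\mathbb Z_2$. The letters $t,u$ range over tiles. Define two relations.

- $H(t,u)$ holds if $\rho(u)=\rho(t)$, $c(u)=c(t)+1$, and the domino of $u$ fits to the right of that of $t$. When $\varepsilon=-1$ and $\rho(t)=1$, read "left" for "right".
- $V(t,u)$ holds if $\rho(u)\ne\rho(t)$, $c(u)=\varepsilon c(t)$, and the domino of $u$ fits above that of $t$.

A tiling $\theta$ of the plane gives the tiles

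$$t_{k,j}=\big(\theta(\varepsilon^jk,j),\ k\bmod 9,\ j\bmod 2\big)\qquad(k,j\in\mathbb Z).$$

They satisfy $H(t_{k,j},t_{k+1,j})$ and $V(t_{k,j},t_{\varepsilon k,j+1})$.

In the opposite direction, it is enough to know that neighbours in one row are sent close to each other in the next.

**Definition 3.3 (Scaffold)** *A scaffold is a nonempty set of positions. Each position $p$ has a time $v(p)\in\mathbb Q$, a tile $\tau(p)$, and two associated positions $hp$ and $gp$. For all positions $p,q$:*

- *(S1) $v(p)<v(hp)$, $H(\tau(p),\tau(hp))$ and $V(\tau(hp),\tau(gp))$;*
- *(S2) if $v(p)\le v(q)<v(hp)$, then $\tau(q)\in\{\tau(p),\tau(hp)\}$;*
- *(S3) $v(ghp)<v(h^5gp)$ and $v(gp)<v(h^5ghp)$.*

**Lemma 3.4 (From scaffolds to tilings)** *If a scaffold exists, the domino system tiles the plane.*

*Proof.* First note that

$$v(q)\le v(p)\quad\text{implies}\quad v(hq)\le v(h^2p).\tag{1}$$

Otherwise $p,hp,h^2p$ would all have their times in $[v(q),v(hq))$. They have three different counters, which contradicts (S2).

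Write $p\sim q$ if $\tau(h^ip)=\tau(h^iq)$ for all $i\ge0$. This is an equivalence relation preserved by $h$. Call $p,q$ *twins* if they have the same counter, $v(q)<v(h^8p)$ and $v(p)<v(h^8q)$. We claim that twins are equivalent.

Let $p,q$ be twins, say with $v(p)\le v(q)$. Then $v(h^ip)\le v(q)<v(h^{i+1}p)$ for some $i\le7$. By (S2) and the equality of the counters modulo 9, we get $i=0$ and $\tau(q)=\tau(p)$. Now (1) gives $v(hp)\le v(h^2q)$ and $v(hq)\le v(h^3p)$. So $hp,hq$ are twins again, and the claim follows by induction.

By (S1), the counter of $ghp$ is that of $gp$ plus $\varepsilon$. Name these two positions $q,q'$ so that the counter of $q'$ is that of $q$ plus one. By (S3) we have $v(q')<v(h^5q)$. By (S3) and (1) we have $v(hq)\le v(h^7q')$. Hence $hq$ and $q'$ are twins. This shows that

$$ghp\sim hgp\ \text{ if }\varepsilon=1,\qquad gp\sim hghp\ \text{ if }\varepsilon=-1.$$

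Call a sequence $\tau(p),\tau(hp),\dots,\tau(h^np)$ a *segment*. After deleting its first tile, it is $V$-related, tile by tile, to $\tau(gp),\dots,\tau(gh^{n-1}p)$. The latter sequence is a segment if $\varepsilon=1$, and a reversed segment if $\varepsilon=-1$.

Start with a segment of length $2n$ and repeat this operation $n-1$ times. We obtain $n$ rows, and at least $n$ columns survive in all of them. When $\varepsilon=-1$, the reversals are compensated by the alternating parities in the definition of $H$. So an $n\times n$ square can be tiled, for every $n$. □

In the constructions of solutions below, a countable dense order without endpoints is identified with $\mathbb Z\times\mathbb Q$, ordered lexicographically. The copy $\{j\}\times\mathbb Q$ is called *row* $j$.

## 4. Languages with Nested Intervals

Throughout this Section $\varepsilon=1$.

### 4.1 The Encoding

The sets $\{\mathsf{mi},\mathsf d\}$, $\{\mathsf{mi},\mathsf{di}\}$ and $\{\mathsf s,\mathsf f\}$ are treated together. The first two are called the $\mathsf{mi}$-cases. In the third, $\langle\mathsf d\rangle$ abbreviates $\langle\mathsf f\rangle\langle\mathsf s\rangle$. The area consists of all intervals with both ends in $X$, where $X=(1,\infty)$ in the $\mathsf{mi}$-cases and $X=(0,1)$ for $\{\mathsf s,\mathsf f\}$.

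An $N$-interval will lead to the next position, and a $P$-interval to the next row. The concept $\mathit{End}_t$ will say that the right end carries the tile $t$. Put

$$\mathit{Arc}=P\sqcap\mathit{Pos}\sqcap\mathop{\sqcap}_{r\in\mathbb Z_3}\langle R\rangle Q_r,$$

where $R=\mathsf{di}$ for $\{\mathsf{mi},\mathsf{di}\}$ and $R=\mathsf d$ otherwise. In the $\mathsf{mi}$-cases define

$$\begin{aligned}
\mathit{Pos}&=\mathop{\sqcap}_t\langle\mathsf{mi}\rangle(T_t\sqcap\langle\mathsf{mi}\rangle E_t),\\
G&=[\mathsf{mi}]\big(\langle\mathsf{mi}\rangle(N\sqcap\mathit{Pos})\sqcap\langle\mathsf{mi}\rangle\mathit{Arc}\big),\\
\mathit{End}_t&=\langle\mathsf{mi}\rangle\big(T_t\sqcap\mathop{\sqcap}_{u\ne t}\langle\mathsf d\rangle\langle\mathsf{mi}\rangle E_u\big)&&\text{for }\{\mathsf{mi},\mathsf d\},\\
\mathit{End}_t&=\langle\mathsf{mi}\rangle\big(T_t\sqcap\mathop{\sqcap}_{u\ne t}\langle\mathsf{mi}\rangle\langle\mathsf{di}\rangle T_u\big)&&\text{for }\{\mathsf{mi},\mathsf{di}\}.
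\end{aligned}$$

For $\{\mathsf s,\mathsf f\}$ define

$$\begin{aligned}
\mathit{Pos}&=[\mathsf f]M\sqcap\langle\mathsf f\rangle N,\\
G&=[\mathsf f]\big(\langle\mathsf s\rangle(N\sqcap\mathit{Pos}\sqcap\mathop{\sqcap}_t\langle\mathsf s\rangle T_t)\sqcap\langle\mathsf s\rangle(N'\sqcap\mathit{Pos})\sqcap\langle\mathsf s\rangle\mathit{Arc}\big),\\
\mathit{End}_t&=\langle\mathsf f\rangle\big(N\sqcap\langle\mathsf s\rangle(T_t\sqcap\mathop{\sqcap}_{u\ne t}\langle\mathsf s\rangle T_u)\big).
\end{aligned}$$

The patterns use two abbreviations. The first, $\mathit{Fork}(C,D)$, is $\langle\mathsf{mi}\rangle C\sqcap\langle\mathsf{mi}\rangle D$ in the $\mathsf{mi}$-cases and $\langle\mathsf s\rangle C\sqcap\langle\mathsf s\rangle D$ otherwise. It occurs iff a $C$-interval and a $D$-interval of the area have the same left end.

The second is

$$\mathit{Nest}(C_1,\dots,C_k)=C_1\sqcap\langle\mathsf d\rangle(C_2\sqcap\dots\langle\mathsf d\rangle C_k).$$

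For $\{\mathsf{mi},\mathsf{di}\}$ it is written from the inside, as $C_k\sqcap\langle\mathsf{di}\rangle(C_{k-1}\sqcap\dots\langle\mathsf{di}\rangle C_1)$. Both forms describe a chain of intervals, each during the previous one.

The patterns are as follows. Indices without a stated condition take all their values.

- **(N1)** $T_t\sqcap T_u$ and $\mathit{End}_t\sqcap\mathit{End}_u$, for $t\ne u$.
- **(N2)** In the $\mathsf{mi}$-cases, $\mathit{Nest}(N,\mathit{End}_t)$. For $\{\mathsf s,\mathsf f\}$, $\mathit{Nest}(N,M)$ and $\mathit{Nest}(N',\mathit{End}_t,\mathit{End}_u)$.
- **(N3)** When $H(t,u)$ fails: $\mathit{End}_t\sqcap\langle\mathsf{mi}\rangle(N\sqcap\mathit{End}_u)$ in the $\mathsf{mi}$-cases, and $\mathit{Fork}(N\sqcap\mathit{End}_t,\,N'\sqcap\mathit{End}_u)$ for $\{\mathsf s,\mathsf f\}$.
- **(N4)** When $V(t,u)$ fails: $\mathit{Fork}(N\sqcap\mathit{End}_t,\,P\sqcap\mathit{End}_u)$.
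- **(N5)** When $c(t)\not\equiv r\pmod 3$: $\mathit{Fork}(N\sqcap\mathit{End}_t,\,Q_r)$.
- **(N6)** When $c(u)=c(t)+3$: $\mathit{Nest}(Q_r,\mathit{End}_u,\mathit{End}_t,P)$ for $\{\mathsf{mi},\mathsf{di}\}$, and $\mathit{Nest}(P,\mathit{End}_u,\mathit{End}_t,Q_r)$ otherwise.

### 4.2 Correctness

**Proposition 4.1 (Soundness)** *If one of these three pattern problems has a solution, the domino system tiles the plane.*

*Proof.* We construct a scaffold. Its positions are the right ends of the area intervals satisfying $\mathit{Pos}$, and $v$ is the identity.

i) *Tiles and successors.* We show two facts. Every position $y$ has a tile $\tau(y)$ such that all area intervals ending at $y$ satisfy $\mathit{End}_{\tau(y)}$. Every $x\in X$ has a least position $hx>x$, and the $N$-interval supplied by $G$ at $x$ is $[x,hx]$.

Consider the $\mathsf{mi}$-cases. The witnesses for the $T_t$ starting at $y$ have distinct right ends, by (N1). Let $\tau(y)$ be the index of the longest for $\{\mathsf{mi},\mathsf d\}$, and of the shortest for $\{\mathsf{mi},\mathsf{di}\}$. By density, this gives the first fact. By (N2), no position is inside an $N$-interval of the area. This gives the second fact.

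For $\{\mathsf s,\mathsf f\}$, all sufficiently short intervals ending at a position satisfy $M$. So (N2) gives the second fact directly. A position $y$ is the right end of an $N$-interval, hence $hx=y$ for all $x<y$ sufficiently close to $y$. Each such $[x,y]$ has prefixes witnessing the $T_t$, and these are distinct by (N1). Taking the longest, we see that every area interval ending at $y$ satisfies some $\mathit{End}_t$. This concept is inherited by longer intervals with the same right end, so by (N1) the tile $t$ depends only on $y$.

ii) *Conditions (S1) and (S2).* Condition (S2) is immediate. In the $\mathsf{mi}$-cases, (N3) gives $H(\tau(y),\tau(hy))$. For $\{\mathsf s,\mathsf f\}$, choose $x$ with $hx=y$. The $N'$-interval supplied at $x$ ends at $y$ or at $hy$, by (N2). Since $H$ is irreflexive, (N3) shows that it ends at $hy$ and that $H(\tau(y),\tau(hy))$ holds.

For each position $p$, choose an interval $[p,gp]$ satisfying $\mathit{Arc}$. Then (N4) gives $V(\tau(hp),\tau(gp))$.

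iii) *Condition (S3).* Let $I,I'$ be the intervals $[p,gp]$ and $[hp,ghp]$, in either order, with right ends $y,y'$. Suppose that $y'\ge h^5y$. Choose $r\equiv c(\tau(p))\pmod3$. By (N5), no $Q_r$-interval starts in $[p,h^2p)$.

If $R=\mathsf d$, there is a $Q_r$-interval during $I$. It starts after $p$, hence at or after $h^2p$, and it ends before $y$. So it is also during $I'$. By density, we can insert between it and $I'$ two nested intervals ending at $hy$ and $h^4y$. This is an occurrence of (N6).

If $R=\mathsf{di}$, then $I'$ is during some $Q_r$-interval. That interval starts before $hp$, hence before $p$, and it ends after $y'$. Between it and $I$ we can insert two nested area intervals ending at $hy$ and $h^4y$. Again (N6) occurs.

Thus $y'<h^5y$, and Lemma 3.4 applies. □

**Proposition 4.2 (Completeness)** *If the domino system tiles the plane, each of the three pattern problems has a solution.*

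*Proof.* Identify $X$ with $\mathbb Z\times\mathbb Q$, and write $\xi_j$ for the point $\xi$ of row $j$. Atoms hold only where stated. For each $\xi_j$, with $k=\lfloor\xi\rfloor+1$, let

$$N\text{ hold at }[\xi_j,k_j],\qquad N'\text{ at }[\xi_j,(k+1)_j],\qquad P\text{ at }[\xi_j,k_{j+1}].$$

For integers $k,l$ and $r\equiv l+1\pmod3$, let $Q_r$ hold at

- $[l_j,(k-1)_{j+1}]$ whenever $k\le l\le k+2$, if $R=\mathsf d$;
- $[l_j,(k+1)_{j+1}]$ whenever $k-4\le l\le k-2$, if $R=\mathsf{di}$.

In the $\mathsf{mi}$-cases, start one $T_t$-interval for each $t$ at every integer point $k_j$. Give them distinct lengths below 1. The one indexed by $t_{k,j}$ is the longest if $R=\mathsf d$, and the shortest if $R=\mathsf{di}$. Let $E_t$ hold at the intervals starting where a $T_t$-interval ends.

For $\{\mathsf s,\mathsf f\}$, give each $N$-interval $[\xi_j,k_j]$ one proper prefix labelled $T_t$ for each $t$. These prefixes are distinct, and the one indexed by $t_{k,j}$ is the longest. Let $M$ hold at the intervals ending at an integer point.

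In all three cases, an area interval ending at $k_j$ satisfies $\mathit{Pos}$. An area interval satisfies $\mathit{End}_t$ iff it ends at some $k_j$ with $t=t_{k,j}$. It follows from the definitions that $G$ holds and that (N1)–(N5) do not occur.

Consider (N6). A $P$-interval and a $Q_r$-interval can be nested only if they start in the same row. Let the $P$-interval be $[\xi_j,k_{j+1}]$, and let the $Q_r$-interval start at $l_j$.

- If $R=\mathsf d$, nesting gives $l\ge k$. The $Q_r$-interval then ends at or after $(k-3)_{j+1}$.
- If $R=\mathsf{di}$, nesting gives $l\le k-1$. The $Q_r$-interval then ends at or before $(k+4)_{j+1}$.

So at most three consecutive integer points lie strictly between the two right ends. No two of their counters differ by 3, and (N6) does not occur. □

### 4.3 The Relations $\mathsf{si}$ and $\mathsf{fi}$

These relations move the two endpoints away from each other, so they never compare a left end with a right end. We first build a correspondence between the two sides, and then reuse the encoding for $\{\mathsf s,\mathsf f\}$.

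**Proposition 4.3 (Outward relations)** *From a domino system one can compute a pattern problem for $\{\mathsf{si},\mathsf{fi}\}$ that has a solution iff the system tiles the plane.*

*Proof.* Take a new atom $\Delta$, and put $\mathit{In}=\langle\mathsf{si}\rangle\Delta$. Translate the problem for $\{\mathsf s,\mathsf f\}$ by keeping atoms and conjunctions and setting

$$(\langle\mathsf f\rangle C)^*=\langle\mathsf{si}\rangle(\mathit{In}\sqcap C^*),\qquad(\langle\mathsf s\rangle C)^*=\langle\mathsf{fi}\rangle(\mathit{In}\sqcap C^*),\qquad([\mathsf f]C)^*=[\mathsf{si}]C^*.$$

The new problem has the concept $G^*\sqcap[\mathsf{si}]\langle\mathsf{fi}\rangle\Delta\sqcap[\mathsf{fi}]\langle\mathsf{si}\rangle\Delta$. Its patterns are $\mathit{In}\sqcap F^*$ for each old pattern $F$, together with

$$\Delta\sqcap\langle\mathsf{si}\rangle\Delta,\qquad\Delta\sqcap\langle\mathsf{fi}\rangle\Delta,\qquad\Delta\sqcap\langle\mathsf{si}\rangle\langle\mathsf{fi}\rangle\Delta.$$

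The conditions on $\Delta$ say exactly that the $\Delta$-intervals of the area are the intervals $[x,\delta(x)]$, for an increasing bijection $\delta:(-\infty,0)\to(1,\infty)$. An area interval $[x,y]$ then satisfies $\mathit{In}$ iff $y<\delta(x)$. In that case, let it represent $[y,\delta(x)]$. Also let $[0,y]$ represent $[y,\infty]$ for $y\ge1$. We identify the order $[1,\infty]$ with $[0,1]$.

Under this representation, the $\mathsf{si}$-successors satisfying $\mathit{In}$ of a representing area interval correspond exactly to the $\mathsf f$-successors. The $\mathsf{fi}$-successors satisfying $\mathit{In}$ correspond exactly to the $\mathsf s$-successors, and this is also true at $[0,y]$ for $y>1$. So $\mathit{In}\sqcap F^*$ occurs iff $F$ occurs in the represented interpretation. Moreover, $G^*$ implies $G$ there, since each translated box covers all the representing successors. Thus a new solution yields an old one.

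Conversely, take an old solution, choose any $\delta$, and copy the atoms along the representation. Make $M$ true at the area intervals that do not satisfy $\mathit{In}$. The outer box of $G^*$ ranges only over the intervals $[0,y]$, and the only inner box is $[\mathsf{si}]M$. Hence $G^*$ holds, and no pattern occurs. Propositions 4.1 and 4.2 finish the proof. □

## 5. The Language of Overlap

The relation $\mathsf{oi}$ moves both endpoints at once, so a concept cannot ask for a witness starting at a given point. Tiles will therefore be attached to small regions, which is why Definition 3.3 is approximate. Following Bresolin et al. (2014), successive rows are written in opposite directions, so $\varepsilon=-1$. In this Section $\Diamond$ and $\Box$ stand for $\langle\mathsf{oi}\rangle$ and $[\mathsf{oi}]$, and "successor" means $\mathsf{oi}$-successor.

The main device is that a box can recognize a union. If an interval and one of its successors both satisfy $\Box K$, then so does their union.

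### 5.1 The Encoding

Define

$$\begin{aligned}
\mathit{Pos}&=\mathop{\sqcap}_t\Diamond(T\sqcap\Box A_t\sqcap\Diamond\Box E_t),\\
\mathit{Has}_t&=\Diamond(E_t\sqcap\mathop{\sqcap}_uA_u),\\
\mathit{End}_t&=\Diamond(T\sqcap\mathit{Has}_t),\\
\mathit{Arc}_t&=P_t\sqcap\mathit{Pos}\sqcap\Box K_t\sqcap\Diamond(W\sqcap\Box K_t\sqcap\Diamond M),\\
\mathit{Cell}&=U\sqcap\mathit{Pos}\sqcap\mathop{\sqcap}_t\Diamond(L_t\sqcap\Box K_t\sqcap\Diamond\mathit{Arc}_t),\\
G&=\Box\Diamond\mathit{Cell}.
\end{aligned}$$

The patterns are as follows.

- **(O1)** $B\sqcap\mathit{Has}_t\sqcap\mathit{Has}_u$, for $t\ne u$, where $B$ is $T$, $U$, $W$ or any of the atoms $L_{t'}$.
- **(O2)** $U\sqcap\mathit{Has}_t\sqcap\mathit{End}_u$, when $H(t,u)$ fails.
- **(O3)** $U\sqcap\mathit{Has}_t\sqcap\Diamond(L_t\sqcap\Diamond(P_t\sqcap\mathit{End}_u))$, when $V(t,u)$ fails.
- **(O4)** $B\sqcap\mathit{Has}_u\sqcap\Diamond P_t$, where $B$ is $T$ or $U$, and $c(u)-c(t)\in\{-1,0,1\}$.
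- **(O5)** $\Box K_t\sqcap\Diamond M\sqcap\Diamond P_u$, when $\rho(t)=\rho(u)$.

### 5.2 Correctness

**Proposition 5.1 (Soundness for overlap)** *If this pattern problem has a solution, the domino system tiles the plane.*

*Proof.* The area is closed under successors. By $G$, every point $y>1$ is inside an area interval satisfying $\mathit{Cell}$. We call such an interval a cell.

The positions of the scaffold are the area intervals $p$ satisfying $\mathit{Pos}$, and $v(p)$ is the right end of $p$. Call $z$ a *$t$-point* if every interval with $z$ inside it satisfies $\mathit{Has}_t$.

i) *Tiles.* At a position $p$, choose a witness for each conjunct of $\mathit{Pos}$. The point $v(p)$ is inside all these witnesses. Let $T(p)$ be one with least right end, and let $\tau(p)=t$ be its index.

The right end of $T(p)$ is inside an interval satisfying $\Box E_t$. Choose $z(p)>v(p)$ slightly before that right end, so that it is inside this interval and inside all the witnesses. For all large $w$, the interval $[z(p),w]$ satisfies $E_t$ and every $A_u$. So $z(p)$ is a $\tau(p)$-point, and $p$ satisfies $\mathit{End}_{\tau(p)}$.

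ii) *Condition (S1).* Let $hp$ be a cell with $z(p)$ inside it. Then $v(p)<v(hp)$, and (O2) gives $H(\tau(p),\tau(hp))$.

Put $t=\tau(hp)$. The cell $h^2p$ satisfies $\mathit{Has}_t$. Choose its witness $\Lambda(p)$ for $L_t\sqcap\Box K_t\sqcap\Diamond\mathit{Arc}_t$, and let $gp$ be a successor of $\Lambda(p)$ satisfying $\mathit{Arc}_t$. Then (O3) gives $V(\tau(hp),\tau(gp))$.

For the rest of the proof fix $p$, and write $p_i=h^ip$, $v_i=v(p_i)$, $z_i=z(p_i)$ and $t_i=\tau(p_i)$. Thus $v_0<z_0<v_1<z_1<\cdots$. We use two facts.

- (a) Every point of $[v_i,v_{i+1})$ is inside $T(p_i)$ or $p_{i+1}$. Both intervals have $z_i$ inside them.
- (b) No area interval labelled $T$, $U$, $W$ or $L_t$ has both $z(q)$ and $z(hq)$ inside it, for any position $q$. This follows from (O1), since $H$ is irreflexive.

iii) *Condition (S2).* Let $v_0\le v(q)<v_1$. If $z(q)\ge z_1$, then $z_1$ is inside $T(q)$, and (O1) gives $\tau(q)=t_1$. Otherwise $z(q)$ is inside $T(p_0)$, $p_1$ or $T(p_1)$, and (O1) gives $\tau(q)\in\{t_0,t_1\}$.

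iv) *Location of the arcs.* For $i=1,2$, write $gp_{i-1}=[x_i,y_i]$ and $\Lambda_i=\Lambda(p_{i-1})$. The tile of $gp_{i-1}$ differs in parity from every $t_j$. Since $y_i>v_0$, condition (S2) shows that $y_i>v_j$ for all $j$.

The interval $\Lambda_i$ starts inside $p_{i+1}$. By (b), it therefore starts in $(v_{i-1},v_{i+1})$, and it ends at or before $z_{i+2}$. Hence $v_{i-1}<x_i<z_{i+2}$.

Suppose that $x_i<v_3$. Then $x_i\in[v_j,v_{j+1})$ for some $j$ with $|j-i|\le1$. By (a), $x_i$ is inside a $T$- or $U$-interval that has $z_j$ inside it. By (b), this interval ends at or before $z_{j+1}$, hence before $y_i$. So the $P_{t_i}$-interval $[x_i,y_i]$ is one of its successors, and (O4) occurs. We conclude that

$$v_3\le x_1,x_2<v_5<y_1,y_2.\tag{2}$$

v) *Condition (S3).* Let $\{i,i'\}=\{1,2\}$ and $q=[x_i,y_i]$. Take the $W$-witness of $\mathit{Arc}_{t_i}$ at $q$, and let $w>y_i$ be its right end. It starts before $z(q)$, so (b) gives $w\le z(hq)<v(h^2q)$.

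Let $J$ be the union of $\Lambda_i$, $q$ and this witness. Every point inside $J$ is inside one of these three intervals. Each of them satisfies $\Box K_{t_i}$ and ends at or before $w$. Hence $J$ satisfies $\Box K_{t_i}$. It also satisfies $\Diamond M$, and it starts before $v_3$.

If $y_{i'}>w$, then (2) makes $[x_{i'},y_{i'}]$ a successor of $J$, and (O5) occurs. Therefore $y_{i'}\le w<v(h^2q)$. This proves (S3), and Lemma 3.4 applies. □

**Proposition 5.2 (Completeness for overlap)** *If the domino system tiles the plane, this pattern problem has a solution.*

*Proof.* Identify $(1,\infty)$ with $\mathbb Z\times\mathbb Q$. Within a row, write $k{:}n$ for the point $k+n/100$. Say that an interval *paints* an atom if we make the atom true at all its successors. Atoms hold only where stated or painted.

For each row $j$ and integer $k$, with $t=t_{k,j}$, do the following.

- For each $\xi\in(k{:}0,\,k{:}50)$, label $[\xi,k{:}60]$ and $[\xi,k{:}80]$ with $T$. The first paints $A_t$. The second paints every $A_u$ with $u\ne t$.
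- Let $[k{:}59,\,k{:}61]$ paint $E_t$, and let $[k{:}79,\,k{:}81]$ paint every $E_u$ with $u\ne t$.
- Label $U_k=[k{:}0,\,(k+1){:}10]$ with $U$.
- For each tile $u$, give $U_k$ a *chain* of four intervals, labelled as in Figure 3. The first three paint $K_u$. Primed points lie in row $j+1$.

| Label | Long chain ($u=t$) | Short chain ($u\ne t$) |
|---|---|---|
| $L_u$ | $[(k+1){:}5,\ (k+2){:}31]$ | $[(k+1){:}9,\ (k+1){:}12]$ |
| $P_u$ | $[(k+2){:}30,\ (-k){:}40']$ | $[(k+1){:}11,\ (k+1){:}14]$ |
| $W$ | $[(-k){:}39',\ (1-k){:}45']$ | $[(k+1){:}13,\ (k+1){:}16]$ |
| $M$ | $[(1-k){:}44',\ (1-k){:}46']$ | $[(k+1){:}15,\ (k+1){:}17]$ |

Figure 3: The chains of the cell $U_k$.

Call $(k{:}59,\,k{:}60)$ a *zone* of the tile $t_{k,j}$. An interval satisfies $\mathit{Has}_u$ iff some point inside it belongs to a zone of $u$. An interval ending in $(k{:}0,\,k{:}50)$ satisfies $\mathit{Pos}$, and it satisfies $\mathit{End}_u$ only for $u=t_{k,j}$. So every $U_k$ satisfies $\mathit{Cell}$. Every point after 1 is inside some $U_k$, hence $G$ holds. We now check the patterns.

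(O1) and (O2). Each interval labelled $T$, $U$, $W$ or $L_u$ meets at most one zone. The cell $U_k$ meets a zone of $t_{k,j}$, and its right end carries $t_{k+1,j}$.

(O3). Let $t=t_{k,j}$. The only $L_t$-successor of $U_k$ is the one in its own long chain, because the long chain of $U_{k-1}$ has a different index. For the same reason, the only $P_t$-successor of that interval is in the same chain. Its right end carries $t_{-k,j+1}$, which is $V$-related to $t$.

(O4). No right end of a $T$- or $U$-interval is inside the $P_u$-interval of a short chain. The $P_t$-interval of the long chain of $U_k$ starts at $(k+2){:}30$. The $T$- and $U$-intervals with this point inside them meet only a zone of $t_{k+2,j}$, whose counter is $c(t)+2$.

(O5). Suppose that $J=[x,w]$ satisfies $\Box K_t\sqcap\Diamond M$. The right ends of the painters of $K_t$ are multiples of $1/100$, so they do not accumulate at any point. Hence every point inside $J$ is inside a painter of $K_t$ ending at or before $w$. Applying this to points just before $w$, we find a painter of $K_t$ ending exactly at $w$. Since $w$ is inside an $M$-interval, this painter is the $W$-interval of a chain for $t$. Let it belong to $U_k$ in row $j$.

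Suppose that the chain is short. The point $(k+1){:}9$ is inside no painter of $K_t$ ending at or before $w$. So $x\ge(k+1){:}9$. Every $P_u$-interval starting inside $J$ then ends before $w$, and is not a successor of $J$.

Suppose that the chain is long, so $t=t_{k,j}$ and $w=(1-k){:}45'$. Consider a painter of $K_t$ with $(k+1){:}5$ inside it. It belongs to a long chain. By parity and counter, this is the chain of a cell $U_l$ of row $j$ with $l\equiv k\pmod9$. So the painter is a $P_t$-interval with $l\le k-9$, and it ends after $w$. Therefore $x\ge(k+1){:}5$.

A $P_u$-successor of $J$ has $w$ inside it, so it belongs to a long chain. If $\rho(u)=\rho(t)$, this is the chain of a cell $U_l$ of row $j$. As the interval starts inside $J$, we have $l\ge k-1$. It thus ends at or before $(1-k){:}40'$, which precedes $w$. This is a contradiction. □

## 6. The Classification

**Definition 6.1 (Critical set)** *A set $S$ of Allen relations is critical if at least one of the following holds:*

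1. *$S$ intersects $\{\mathsf o,\mathsf{oi}\}$;*
2. *$S$ intersects both $\{\mathsf m,\mathsf{mi}\}$ and $\{\mathsf d,\mathsf{di}\}$;*
3. *$S$ intersects both $\{\mathsf s,\mathsf{si}\}$ and $\{\mathsf f,\mathsf{fi}\}$.*

Two published results are used. Over $\mathbb Q$, satisfiability is decidable for $\mathcal L^\neg(\{\mathsf m,\mathsf{mi},\mathsf s,\mathsf{si}\})$ (Montanari, Puppis, & Sala, 2014). It is also decidable for $\mathcal L^\neg(\{\mathsf s,\mathsf{si},\mathsf d,\mathsf{di},\mathsf a,\mathsf b\})$ (Montanari, Puppis, & Sala, 2015).

**Theorem 6.2 (Classification over the rationals)** *Let $S$ be any set of Allen relations other than equality. Over $\mathbb Q$, or over the class of all dense unbounded linear orders, the following are equivalent:*

1. *subsumption in $\mathcal L(S)$ is decidable;*
2. *subsumption in $\mathcal L^\neg(S)$ is decidable;*
3. *$S$ is not critical.*

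*Exactly 196 of the 4096 sets are not critical. For every critical set, subsumption in $\mathcal L(S)$ is r.e.-complete.*

*Proof.* For each base set, Sections 4 and 5 give a pattern problem that has a solution iff the given domino system tiles the plane. By Lemma 3.2, subsumption is r.e.-hard for the five base sets.

We have $\langle\mathsf{oi}\rangle C\equiv\langle\mathsf f\rangle\langle\mathsf{si}\rangle C$ and $[\mathsf{oi}]C\equiv[\mathsf f][\mathsf{si}]C$. So hardness also holds for $\{\mathsf f,\mathsf{si}\}$.

Reversing time fixes $\mathsf d$ and $\mathsf{di}$. It exchanges $\mathsf m$ with $\mathsf{mi}$, $\mathsf o$ with $\mathsf{oi}$, $\mathsf a$ with $\mathsf b$, $\mathsf s$ with $\mathsf f$, and $\mathsf{si}$ with $\mathsf{fi}$. This gives hardness for $\{\mathsf o\}$, $\{\mathsf m,\mathsf d\}$, $\{\mathsf m,\mathsf{di}\}$ and $\{\mathsf s,\mathsf{fi}\}$. Every critical set contains one of these ten sets. The upper bound was noted in Section 2.2.

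Now let $S$ be non-critical. After reversing time if necessary, it contains neither $\mathsf f$ nor $\mathsf{fi}$. It is then contained in $\{\mathsf m,\mathsf{mi},\mathsf s,\mathsf{si},\mathsf a,\mathsf b\}$ or in $\{\mathsf s,\mathsf{si},\mathsf d,\mathsf{di},\mathsf a,\mathsf b\}$. In the first case, $\langle\mathsf a\rangle$ is $\langle\mathsf{mi}\rangle\langle\mathsf{mi}\rangle$ and $\langle\mathsf b\rangle$ is $\langle\mathsf m\rangle\langle\mathsf m\rangle$. In both cases the cited results decide whether $C\sqcap\neg D$ is satisfiable.

Finally, there are seven ways to choose among $\mathsf m,\mathsf{mi},\mathsf d,\mathsf{di}$ without meeting condition 2 of Definition 6.1. There are likewise seven for $\mathsf s,\mathsf{si},\mathsf f,\mathsf{fi}$, and four choices for $\mathsf a,\mathsf b$. This gives $7\cdot7\cdot4=196$ sets. □

**Corollary 6.3 (One universal quantifier)** *Over $\mathbb Q$, subsumption in $\mathcal L(\{\mathsf{mi},\mathsf d\})$ is undecidable even when the subsumee has one occurrence of a box and the subsumer has none.*

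*Proof.* In Section 4.1, $G$ has one box and the patterns have none. Apply Lemma 3.2. □

Apart from that one occurrence, these concepts belong to $\mathcal{TL}$-$\mathcal F$, the basic language of Artale and Franconi.

## 7. Other Temporal Structures

The solutions above separate their rows by gaps of the rational line. A different encoding is needed for $\mathbb N$, $\mathbb Z$ and $\mathbb R$.

### 7.1 Undecidability

**Theorem 7.1 (Discrete and real time)** *Over each of $\mathbb N$, $\mathbb Z$ and $\mathbb R$, subsumption in $\mathcal L(\{\mathsf{mi},\mathsf s,\mathsf f\})$ is undecidable.*

*Proof.* We use finite rows of growing length. A tile is now a separator $\#$, or a domino marked *old* or *new*.

- $H(t,u)$ requires that $u$ is new iff $t=\#$. If both are dominoes, they must match horizontally.
- $V(t,u)$ requires that $u$ is not new, and that $u=\#$ iff $t=\#$. If both are dominoes, they must match vertically.

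Put

$$\mathit{Pos}=[\mathsf{mi}]M\sqcap\mathop{\sqcap}_t\langle\mathsf{mi}\rangle T_t,\qquad\mathit{End}_t=\langle\mathsf{mi}\rangle(T_t\sqcap\mathop{\sqcap}_{u\ne t}\langle\mathsf s\rangle T_u),$$

$$G=[\mathsf{mi}]\big(\langle\mathsf{mi}\rangle(N\sqcap\mathit{Pos})\sqcap\langle\mathsf{mi}\rangle(P\sqcap\mathit{Pos}\sqcap\langle\mathsf f\rangle Q)\big).$$

Let $G$ be evaluated at any interval. Its area consists of the intervals starting strictly after it ends. Writing $P'=P\sqcap M$, take the following patterns:

1. $T_t\sqcap T_u$ for $t\ne u$; $N\sqcap\langle\mathsf s\rangle\mathit{End}_t$; and $N\sqcap\langle\mathsf s\rangle\langle\mathsf{mi}\rangle Q$.
2. $\mathit{End}_t\sqcap\langle\mathsf{mi}\rangle(N\sqcap\mathit{End}_u)$ when $H(t,u)$ fails, and $\mathit{End}_t\sqcap\langle\mathsf{mi}\rangle(P\sqcap\mathit{End}_u)$ when $V(t,u)$ fails.
3. $P'\sqcap\langle\mathsf f\rangle P'$ and $P'\sqcap\langle\mathsf s\rangle\langle\mathsf f\rangle P'$.
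4. $P'\sqcap\langle\mathsf s\rangle(\mathit{End}_t\sqcap\langle\mathsf s\rangle Q)$ and $P'\sqcap\langle\mathsf s\rangle(\mathit{End}_t\sqcap\langle\mathsf s\rangle\langle\mathsf f\rangle Q)$, for $t$ not new.

i) *A solution gives a tiling.* Define positions, $\tau$, $h$ and $g$ as in Proposition 4.1, using the longest $T_t$-witness. Group 2 gives $H(\tau(p),\tau(hp))$ and $V(\tau(p),\tau(gp))$. Group 3 gives $gp<ghp$.

By group 1, the $Q$-suffix of $[p,gp]$ starts at or after $hp$. So, by group 4, every position strictly between $gp$ and $ghp$ is new. No value of $g$ is new. Therefore $ghp=h^2gp$ if $\tau(p)=\#$, and $ghp=hgp$ otherwise.

If the sequence $p,hp,h^2p,\dots$ has a tail without separators, iterating $g$ on this tail tiles a quadrant. Otherwise, take two successive separators, with $n$ dominoes between them. Their images under $g$ have $n+1$ dominoes between them, and the last $n$ of these are the images of the original ones. Iteration gives arbitrarily large tiled squares.

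ii) *A tiling $\theta$ gives a solution at any $[a,a+1]$, with $a\in\mathbb N$.* Write the word $\#\,w_1\,\#\,w_2\cdots$ on the integers from $a+1$ onwards. Here $w_j=\theta(-j,j)\cdots\theta(-1,j)$, and only its first domino is new. Let $g$ send each separator to the next one, and the place of $\theta(i,j)$ to that of $\theta(i,j+1)$.

For each integer $p\ge a+1$ and each point $x$ with $p\le x<p+1$, let $N$ hold at $[x,p+1]$, $P$ at $[x,gp]$, and $Q$ at $[p+1,gp]$. Let $M$ hold at the intervals starting at $p$. Start distinct $T_t$-intervals at $p$, the longest being indexed by the tile at $p$. The map $g$ is strictly increasing, and between consecutive values it skips only new dominoes. Hence $G$ holds and no pattern occurs.

iii) *Merging the patterns.* Use the concepts $C,D$ of Lemma 3.2, with $R_1=R_2=\mathsf{mi}$. If there is no tiling, the first half of that proof applies, with i) in place of the automorphism.

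If there is a tiling, place the tree as in that proof, but replace the endpoints $n-1$ and $n$ by $a$ and $a+1$, for a large $a$. Use the solution from ii), and make all old atoms true at the intervals starting before $a$. These intervals are unreachable from $[a,a+1]$.

Each $O_j$ then holds at every side leaf. Indeed, let $\ell$ bound the modal depths of the $O_j$. Choose $\mathsf{mi}$-witnesses of length $\ell+1$, and shorten by one at each $\mathsf s$- or $\mathsf f$-move. For large $a$, all these witnesses start before $a$. The rest of the proof of Lemma 3.2 is unchanged. □

### 7.2 Decidable Cases

In all our reductions, the subsumee has a diamond in the scope of a box. This is unavoidable.

**Proposition 7.2 (No diamond under a box)** *Over each of $\mathbb N,\mathbb Z,\mathbb Q,\mathbb R$, it is decidable whether $C\sqsubseteq D$ for negation-free concepts $C,D$, provided that no diamond of $C$ is in the scope of a box. Here $C$ may also contain $\bot$.*

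*Proof.* Distribute boxes over conjunctions. Then $C$ is built by conjunctions and diamonds from concepts $[R_1]\cdots[R_n]B$, where $n\ge0$ and $B$ is an atom, $\top$ or $\bot$.

Let $\bar z$ name the endpoints of the current interval and of the witnesses for the diamonds. The concept $C$ imposes a condition $\gamma(\bar z)$. It also requires each atom $A$ to hold at all $[x,y]$ satisfying a condition $\alpha_A(x,y,\bar z)$. These conditions are first-order formulæ using only the order.

For fixed $\bar z$, the least interpretation meeting the requirements defines each $A$ by $\alpha_A$. Since $D$ is monotone in the atoms, $C\sqsubseteq D$ iff $D$ holds in this interpretation whenever $\gamma(\bar z)$ holds. This is a first-order sentence about the order, and the four orders have decidable theories. □

**Theorem 7.3 (Negation matters over the integers)** *Over $\mathbb Z$, subsumption in $\mathcal L(\{\mathsf s,\mathsf f,\mathsf d\})$ is decidable.*

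*Proof.* For these relations, an interval with an $R$-successor has an $R$-successor of length one. An interval of length one has no successors. So, for $n\ge1$,

$$[R_1]\cdots[R_n]\langle R\rangle C\;\equiv\;[R_1]\cdots[R_n]\bot.$$

Distribute the boxes of the subsumee over conjunctions and apply this equivalence. Then use Proposition 7.2. □

The corresponding language with negation is undecidable over $\mathbb Z$ (Marcinkowski & Michaliszyn, 2014; Bresolin et al., 2014). The equivalence of items 1 and 2 in Theorem 6.2 therefore depends on the temporal structure.

## 8. Related Works

Bettini (1997) studies variable-free interval Description Logics and derives undecidability for languages with negation from that of $\mathcal{HS}$. Artale and Franconi (1998) keep explicit variables and remove the universal quantifier. Artale and Lutz (2004) prove that concept satisfiability in the resulting logic $\mathcal{TL}$-$\mathcal{ALCF}$ is PSPACE-complete. In the languages $\mathcal L(S)$ over $\mathbb Q$, satisfiability is trivial: every concept holds when all atoms are true everywhere.

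For propositionally complete fragments of $\mathcal{HS}$, Lodaya (2000) proves undecidability with *starts* and *finishes* over dense time. Bresolin et al. (2014) treat many further fragments, including overlap alone. The resulting picture over $\mathbb Q$ is presented by Bresolin et al. (2019). Theorem 6.2 strengthens its whole undecidable side to the validity of a single implication between formulæ without negation or disjunction.

Bresolin et al. (2017) restrict the propositional part in another way, to Horn and core clauses, and obtain both tractable and undecidable logics. Their formulæ may contain any number of globally valid implications. These act as general terminological axioms, which are absent here.

Several ingredients of our proofs come from earlier work. Coding the vertical edges of a grid by long intervals goes back to Halpern and Shoham (1991). Section 4.3 uses the view of intervals as points of a plane (Venema, 1990), together with a constructed diagonal, as in work on products of linear modal logics (Reynolds & Zakharyaschev, 2001). The disjunction hidden in a linear order is known from indefinite databases (van der Meyden, 1997), and it underlies the *coverings* of Artale and Franconi. The sources of the padding in Lemma 3.2 and of the alternating rows in Section 5 were given there.

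## 9. Conclusions

The question behind this paper was whether interval Description Logics can keep both temporal quantifiers if they give up negation. For the language with all of Allen's relations, the answer is negative over $\mathbb N$, $\mathbb Z$, $\mathbb Q$ and $\mathbb R$, even without variables, disjunction, roles or axioms. Over $\mathbb Q$ the answer is negative for every undecidable set of relations separately. Decidability can still be obtained by choosing a non-critical set over $\mathbb Q$, or by keeping diamonds out of the scope of boxes in the subsumee.

Three matters are not settled here. We give no complete classification over $\mathbb N$, $\mathbb Z$ or $\mathbb R$; Theorem 7.3 shows that over $\mathbb Z$ it differs from the one with negation. Our reductions use an unbounded number of atoms. Finally, the reduction for overlap uses boxes in the subsumer, and we do not know whether they can be avoided.
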